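\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One, $\log n$, or $\sqrt n$ Goods: The Envy Forced by\\ Pareto Optimality under Piecewise-Linear Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents who share homogeneous divisible goods. Their valuations are additive across goods, and non-decreasing and piecewise-linear (possibly with jumps) in the amount of each good. Envy-freeness and Pareto optimality (PO) can conflict in this model, and we determine the size of the conflict. Let $k^*(n,\eps)$ be the least $k$ such that there is always a PO allocation that is $(1-\eps)$-envy-free up to $k$ goods. We prove that
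\[
k^*(n,\eps)=\Theta\!\left(\frac{\log(1+\eps\sqrt n)}{\eps}\right)
\]
uniformly for $0\le\eps\le\frac12-\gamma$, for every fixed $\gamma>0$, whereas $k^*(n,\eps)=1$ for $\frac12\le\eps<1$. Thus one good suffices for the factor $\frac12$, every fixed factor strictly between $\frac12$ and $1$ costs $\Theta(\log n)$ goods, and the factor $1$ costs $\Theta(\sqrt n)$ goods. The lower bound needs only valuations with a single threshold per good. We also show that PO and envy-freeness up to one good are always compatible for two agents, but not for three.
\end{abstract}

\section{Introduction}

A good division of a common resource should be both fair and efficient. The standard formalizations are \emph{envy-freeness} (EF), which says that nobody prefers another agent's bundle, and \emph{Pareto optimality} (PO), which says that nobody can be helped without hurting someone else. Two classical theorems reconcile them. For divisible goods and continuous concave valuations, market equilibria give allocations that are EF and PO~\cite{Varian}. For indivisible goods and additive valuations, some PO allocation is envy-free up to one good (EF1)~\cite{CKM}.

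Many resources fit neither description. Memory can be cut into arbitrary amounts, but a job gains nothing until its data fit. A share of a venue is useless below the size that an event requires. Aziz, He, Lu, and Zhou~\cite{AHLZ} study such resources as homogeneous divisible goods with \emph{non-linear} valuations: an agent's value for a good is a non-decreasing function of the amount she gets, and values add up across goods. They show that deciding whether an EF and PO allocation exists is NP-hard, already when each agent has one threshold per good.

In this model, splitting every good equally is envy-free, so any unavoidable envy is caused by efficiency alone. The model contains both linear divisible goods and additive indivisible goods, and one might expect EF1 and PO to remain compatible. This leads to the following question.

\emph{Under non-linear valuations, how close to envy-freeness can a Pareto optimal allocation always be?}

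\subsection{Our Contributions}

We answer this question for piecewise-linear valuations, treating the two usual relaxations of envy-freeness together. An allocation is $\alpha$-EF$k$ if each agent values her bundle at least $\alpha$ times as much as any other bundle, once the pieces of at most $k$ goods are removed from the latter. Let $k^*(n,\eps)$ be the least $k$ such that every $n$-agent instance with piecewise-linear valuations has a PO and $(1-\eps)$-EF$k$ allocation. The number of goods is unrestricted. Define
\[
\kappa(n,\eps)=\frac{\ln(1+\eps\sqrt n)}{\eps}\quad(\eps>0),\qquad \kappa(n,0)=\sqrt n .
\]

\begin{theorem}\label{thm:main}
Let $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $C$, and for every $\gamma\in(0,\frac12]$ a constant $c_\gamma>0$, such that
\[
c_\gamma\,\kappa(n,\eps)\le k^*(n,\eps)\le C\,\kappa(n,\eps)\qquad\text{for all }0\le\eps\le\tfrac12-\gamma .
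\]
The lower bound holds even for one-breakpoint piecewise-constant valuations.
\item For $\frac12\le\eps<1$, we have $k^*(n,\eps)=1$.
\end{enumerate}
\end{theorem}

The following table lists some special cases.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Envy factor $\alpha=1-\eps$ & Goods that must be removed\\
\midrule
$0<\alpha\le 1/2$ & $1$\\
fixed $\alpha\in(1/2,1)$ & $\Theta(\log n)$\\
$\alpha=1-n^{-a}$, fixed $a\in(0,1/2)$ & $\Theta(n^a\log n)$\\
$1-n^{-1/2}\le\alpha\le1$ & $\Theta(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{center}
In particular, a guarantee independent of the number of agents exists exactly when $\alpha\le\frac12$. For no constant $k$ is even $0.51$-EF$k$ always compatible with PO.

Section~\ref{sec:any} proves Theorem~\ref{thm:main}. The main difficulty is the lower bound. A discrepancy argument can show that welfare-maximizing allocations are unbalanced, but without convexity there are many other PO allocations, and all of them must be excluded. We build an instance in which efficiency forces disadvantaged agents to be compensated with goods that the envied agents also receive. For $\alpha>\frac12$, the required compensation is so large that the agents can afford to reverse the imbalance, and the reversal makes room for a Pareto improvement. The upper bound combines a fixed-point argument on truncated budgets with a rounding lemma.

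Section~\ref{sec:small} treats few agents. For piecewise-linear valuations, an EF1 and PO allocation always exists when $n=2$, and may fail to exist for each $n\ge3$.

\subsection{Related Work}

The closest work is that of Aziz et al.~\cite{AHLZ}, whose model we use. Besides the hardness result above, they decide the existence of an EF and PO allocation in polynomial time for a single good with piecewise-linear valuations, and they study maximin shares. Caragiannis et al.~\cite{CGPS} consider envy-free lotteries for homogeneous divisible goods, and Cole and Tao~\cite{CT} prove that envy-free and efficient lotteries exist in great generality. These guarantees hold in expectation, whereas ours concern one deterministic allocation. Bei et al.~\cite{BLL} study the case in which each agent regards each good as either linear or indivisible.

For indivisible goods, Mackenzie and Suzuki~\cite{MS} show that EF1 and PO can conflict for two submodular agents, and Chandramouleeswaran and Nimbhorkar~\cite{CN} study $\alpha$-EF$k$ and PO for non-additive set functions. Our valuations remain additive across goods, and the obstruction comes from the number of agents. Under constraints, Cookson et al.~\cite{CES} obtain $\frac12$-EF1 and PO by maximizing Nash welfare, and Shoshan et al.~\cite{SHS} treat two agents by varying welfare weights. Our short proofs of Theorems~\ref{thm:half} and~\ref{thm:two} adapt these two arguments.

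Fixed points over welfare weights are used by Igarashi and Meunier~\cite{IM} and Mahara~\cite{Mahara}, and certifying approximate envy-freeness by prices follows Barman et al.~\cite{BKV}. Discrepancy theory has given $\sqrt n$-type bounds for fair division among groups~\cite{ManSuk} and with externalities~\cite{CDNS}. In those settings fairness is hard to achieve even without an efficiency requirement.

\section{Preliminaries}

There are agents $N=[n]$ and a finite set $M$ of goods. Agent $i$ values a fraction $z\in[0,1]$ of good $g$ at $v_i(g,z)$, where $v_i(g,\cdot)$ is non-decreasing and $v_i(g,0)=0$. All valuations in this paper are \emph{piecewise-linear}: $[0,1)$ splits into finitely many intervals $[a,b)$ on each of which $v_i(g,\cdot)$ is affine. Jumps are allowed, including at $z=1$. Such functions are upper semicontinuous. A valuation is \emph{one-breakpoint piecewise-constant} if each $v_i(g,\cdot)$ is zero below some \emph{threshold} in $(0,1]$ and equals a constant \emph{value} from the threshold on.

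A \emph{division} of a good is a vector $x\in[0,1]^n$ with sum $1$. An \emph{allocation} $A$ specifies a division $(A_{i,g})_{i\in N}$ of each good, and $v_i(A_j)=\sum_g v_i(g,A_{j,g})$. For $S\subseteq M$, the bundle $A_j\setminus S$ is obtained by setting the amounts of the goods in $S$ to zero. \emph{Welfare} means the sum of the agents' utilities.

\begin{definition}[$\alpha$-EF$k$]
An allocation $A$ is \emph{$\alpha$-EF$k$} if for all $i,j\in N$ there is $S\subseteq M$ with $|S|\le k$ and $v_i(A_i)\ge\alpha\, v_i(A_j\setminus S)$. We omit $\alpha$ when it equals $1$.
\end{definition}

\begin{definition}[PO]
An allocation is \emph{Pareto optimal} if no other allocation gives every agent at least as much utility and some agent more.
\end{definition}

For $r\ge1$, $\eps\in[0,1]$ and $\theta\in(0,1]$, writing $\kappa=\kappa(r,\eps)$, we have
\begin{equation}\label{eq:kappa}
\kappa\ge\ln2,\qquad \kappa(r,\theta\eps)\le\kappa/\theta,\qquad \kappa(3r,\eps/2)\le2\kappa,\qquad \kappa\, e^{\eps\kappa/2}\le\sqrt r .
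\end{equation}
The last inequality is $ze^{z/2}\le e^z-1$ for $z=\eps\kappa$.

\section{Any Number of Agents}\label{sec:any}

\subsection{An Impossibility Result}

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,\frac12]$ there is $c_\gamma>0$ with the following property. If $n\ge2$, $0\le\eps\le\frac12-\gamma$, and $0\le k\le c_\gamma\kappa(n,\eps)$, then some $n$-agent instance with one-breakpoint piecewise-constant valuations has no PO and $(1-\eps)$-EF$k$ allocation.
\end{theorem}

For $k=0$, take one good that has threshold $1$ and value $1$ for everybody. From now on let $k\ge1$, and put
\[
\alpha=1-\eps,\qquad L=\lceil400/\gamma\rceil,\qquad \beta=\max\{\alpha^2,\ (1-200/L)\alpha\},\qquad \zeta=1/\beta-1 .
\]
Then $L\ge800$ and $\beta\ge(1+\gamma)/2$, so $0\le\zeta\le2(1-\beta)\le\min\{1-\gamma,4\eps\}$. Let
\[
s=\min\{k,\lfloor1/\zeta\rfloor\}\ge1\quad(s=k\text{ if }\zeta=0),\qquad d=400Lks .
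\]
In this subsection, constants in $O(\cdot)$ depend only on $\gamma$. We first choose sign vectors that no large partial signing can balance.

\begin{lemma}\label{lem:vectors}
There are $h=O(k^2)\,e^{O(\eps k)}$ vectors $r_1,\dots,r_h\in\{-1,1\}^d$ such that every $\sigma\in\{-1,0,1\}^d$ with $K\ge d/100$ nonzero entries satisfies
\[
\max_j|\ip{r_j}{\sigma}|\ge\zeta K+40k .
\]
\end{lemma}

\begin{proof}
Fix such a $\sigma$ and let $\Delta=\zeta K+40k$. Since $\gamma K\ge4\gamma Lk\ge40k$, we have $\Delta\le K$. Since $\zeta s\le1$ and $k/s\le1+2\zeta k$,
\[
\Delta^2/K\le2\zeta^2d+3200k^2/K\le800L\zeta k+k/s=O(1+\eps k).
\]
Let $b=\lceil8\Delta^2/K\rceil$ and let $r$ be a uniformly random sign vector. We claim that $\Pr[\ip r\sigma\ge\Delta]\ge11^{-b}$. If $b>K$, this holds because $\ip r\sigma=K$ with probability $2^{-K}$. Otherwise, split the support of $\sigma$ into $b$ blocks of length at least $K/(2b)$. By the Paley--Zygmund inequality applied to its square, a sum of $l$ random signs is at least $\sqrt l/2$ with probability at least $3/32$. If this happens in every block, then $\ip r\sigma\ge\sqrt{bK/8}\ge\Delta$. This proves the claim.

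Hence a random vector works for any given $\sigma$ with probability at least some $q=e^{-O(1+\eps k)}$. With $h=\lceil2d/q\rceil$ independent vectors, the probability that some $\sigma$ is missed is at most $3^de^{-2d}<1$. Finally, $d=O(k^2)$.
\end{proof}

\paragraph{The agents.} Let $H=Lh$. There are $n_0=402H+1$ \emph{active} agents:
\begin{itemize}
\item $2H$ \emph{users}: for each \emph{level} $\ell\in\mathbb Z/L\mathbb Z$ and each $j\in[h]$, one user with label $r_j$ and one with label $-r_j$;
\item one \emph{witness} $w$;
\item $400$ teams of $H$ \emph{keepers} each.
\end{itemize}
By Lemma~\ref{lem:vectors}, $\sqrt{n_0}\le C'ke^{C'\eps k}$ for some $C'$ depending only on $\gamma$. Take $c_\gamma=1/(2C')$. Then \eqref{eq:kappa} gives $n_0\le n$. The remaining $n-n_0$ agents value nothing. There are three kinds of goods, and all values not specified below are zero.

\paragraph{Halls.} There are $d$ \emph{halls}, indexed by $t\in[d]$, and each team is assigned $d/400$ of them. Hall $t$ has three \emph{classes} of $H$ agents each. Classes $+1$ and $-1$ consist of the users whose label has that entry in position $t$, and class $0$ is the assigned team. We choose thresholds $c_{i,t}$ for these $3H$ agents so that:
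\begin{enumerate}[label=(T\arabic*)]
\item $|Hc_{i,t}-1|<1/d$, and the thresholds in each class sum to $1$;
\item for every level $\ell\not\equiv t\pmod L$, each user of level $\ell$ has a smaller threshold than each user of level $\ell+1$;
\item no subset of the $3H$ agents other than a class has thresholds summing to exactly $1$.
\end{enumerate}
To obtain (T1) and (T2), give keepers the threshold $1/H$ and users of level $\ell$ the threshold $(1+\theta_\ell)/H$, where $\theta_{t+1}<\dots<\theta_{t+L}$ are small and sum to zero. This works because each user class contains $h$ users of every level. Now perturb generically, preserving the three class sums. The sum over any set that is not a union of classes varies under such perturbations, so (T3) holds as well.

A user's value for hall $t$ is $Hc_{i,t}$. A keeper in class $0$ has value $Hc_{i,t}-\eta/H$, where $\eta>0$ is fixed below. The witness has threshold $(1-1/d)/H$ and value $1-2/d$.

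A division of a hall is \emph{standard} if it gives every member of one class exactly her threshold. The hall is then \emph{open} if this class is $\pm1$, with welfare $H$, and \emph{closed} if it is $0$, with welfare $H-\eta$. No agent gets more than $H$ times the size of her piece. If the witness reaches her threshold, welfare is at most $H-1/d$. In any other non-standard division, the thresholds reached by class members sum to less than $1$, by (T3). There are finitely many such sums. So there is $\delta\in(0,1/d]$, independent of $\eta$, such that every non-standard division of every hall has welfare at most $H-\delta$. Set $\eta=\delta/(d+1)$.

\paragraph{Tokens.} Each user $i$ has $2d$ associated \emph{tokens}. For each of them, every keeper has threshold $1$ and value $1$. The users and the witness have threshold $1/(2H+1)$; the value is $1$ for user $i$, and $\omega=\eta/(16dH^2)$ for the other users and the witness. A token is \emph{kept} if a keeper holds all of it, and \emph{shared} if it is split equally among the users and the witness. All the values $\omega$ together, over all tokens and agents, sum to $\eta/2<1$.

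\paragraph{Coins.} Choose $0<\mu<\eta/(2n_0)$ with $1/\mu$ an integer. A \emph{coin} has threshold $1$ and value $\mu$ for all active agents. The coins have total value $n_0d/20$.

\medskip
Suppose, for a contradiction, that $A$ is PO and $\alpha$-EF$k$, and write $u_i=v_i(A_i)$. By PO, each coin is held entirely by an active agent. Let $m_i$ be the value of the coins of agent $i$. Some agent has $m_i\ge d/20$, so
\begin{equation}\label{eq:floor}
u_i\ge\tfrac12(d/20-k)\ge d/50\qquad\text{for every active agent }i.
\end{equation}
Let $W$ be the welfare that $A$ derives from halls and tokens. For $\sigma\in\{-1,0,1\}^d$, let $B^\sigma$ be the allocation of halls and tokens that gives hall $t$ to class $\sigma_t$ and gives $d/100$ whole tokens to each keeper.

\begin{lemma}\label{lem:block}
If $B^\sigma$ has welfare at least $W+\eta/2$, then $v_i(B^\sigma_i)>u_i$ for some user $i$.
\end{lemma}

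\begin{proof}
In $B^\sigma$ the witness gets nothing, and a keeper gets at most $2d/400+d/100<d/50$. If the lemma fails, then \eqref{eq:floor} gives $v_i(B_i^\sigma)\le u_i$ for all active $i$. Give each of them $\lceil(u_i-v_i(B_i^\sigma))/\mu\rceil$ coins. The value used is at most
\[
\sum_iu_i-(W+\eta/2)+n_0\mu<n_0d/20 .
\]
Nobody is worse off than in $A$, and a coin is left over. This contradicts PO.
\end{proof}

\begin{lemma}\label{lem:structure}
The allocation $A$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every token is kept or shared. If a token of user $i$ is kept, then $m_i<1$.
\item Every hall has a standard division.
\item At least one hall is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Sharing a token that is neither kept nor shared is a Pareto improvement. If $m_i\ge1$ and a token of $i$ is kept, then $i$ can pay its keeper coins worth $1$ and share it. Both are as well off as before, and the witness gains $\omega$.

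(ii) Otherwise, the all-closed allocation $B^{\mathbf 0}$ has welfare at least $W+\delta-d\eta-\eta/2=W+\eta/2$. It gives the users nothing, contradicting Lemma~\ref{lem:block}.

(iii) Let $x^*$ be the largest number of hall pieces held by a user. The witness values each such piece at $1-2/d$, and by (ii) she holds no part of any hall. Hence
\begin{equation}\label{eq:witness}
m_w+1\ge u_w\ge\alpha(x^*-k-2).
\end{equation}
If all halls are open, then $x^*\ge d/2$. Every keeper then has utility at least $(m_w-k)/2\ge d/8-2k>d/10$, so the keepers together get more than $40dH$. But coins, halls and tokens yield welfare at most $21dH+dH+(4dH+1)<40dH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sigma_t$ be the class that receives hall $t$ in $A$, and let $K<d$ be the number of open halls. For a user $i$, let $x_i$ be the number of her hall pieces and $y_i$ the number of her tokens that are shared. A user with label $r$ holds $(K+\ip r\sigma)/2$ pieces. Therefore
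\begin{equation}\label{eq:xstar}
x^*=\tfrac12\Big(K+\max_j|\ip{r_j}\sigma|\Big),
\end{equation}
and this maximum is attained at every level.

Obtain $\sigma'$ from $-\sigma$ by changing one zero entry to $1$. In words, we hand each open hall to the opposite class and open one more hall. The welfare of $B^{\sigma'}$ is at least $W+\eta-\eta/2$. In it, user $i$ holds at most $K-x_i+1$ pieces. By Lemma~\ref{lem:block} and (T1), some user $i$ satisfies
\[
x_i+y_i-1\le u_i<K-x_i+2 .
\]
Thus $2x_i+y_i<K+3$. In particular $y_i<2d$, so $m_i<1$ by Lemma~\ref{lem:structure}, and $u_i\le x_i+y_i+3$. As $\alpha\ge\frac12$,
\begin{equation}\label{eq:key}
u_i-\alpha y_i\le x_i+y_i/2+3<K/2+5 .
\end{equation}
The witness and every user hold $y_i$ token pieces that $i$ values at $1$ each. We apply the fairness condition of $i$ twice.

First, comparison with the witness gives $u_i\ge\alpha(m_w+y_i-k)$, so \eqref{eq:key} yields $\alpha m_w<K/2+k+5$. Since $m_w\ge d/50-1$ by \eqref{eq:floor}, we get $K>d/50-2k-11\ge d/100$. Using \eqref{eq:witness} instead, we get
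\[
\alpha^2x^*<K/2+2k+8 .
\]

Second, let $\ell$ be the level of $i$, and take a user of level $\ell+1$ who holds $x^*$ hall pieces. By (T2), at least $x^*-d/L$ of them reach the thresholds of $i$. Hence $u_i\ge\alpha(x^*-d/L+y_i-k-1)$. Since $x^*\ge K/2\ge d/200$, inequality \eqref{eq:key} yields
\[
(1-200/L)\,\alpha x^*\le\alpha(x^*-d/L)<K/2+k+6 .
\]

The two comparisons show that $\beta x^*<K/2+10k$. On the other hand, Lemma~\ref{lem:vectors} and \eqref{eq:xstar} give $x^*\ge K/(2\beta)+20k$, so $\beta x^*\ge K/2+10k$. This is a contradiction.
\end{proof}

\subsection{A Matching Existence Result}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every $\eps\in[0,1)$, every $n$-agent instance with piecewise-linear valuations has a PO and $(1-\eps)$-EF$k$ allocation with $k\le C\kappa(n,\eps)$.
\end{theorem}

We will find a lottery over efficient divisions, with prices, in which the agents' expenditures are balanced once their most expensive pieces are disregarded. We then round this lottery. Prices replace the $n(n-1)$ envy constraints by three constraints per agent, which is needed to obtain the right order when $\eps$ is small.

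We start with the rounding. We use Spencer's theorem~\cite{Spencer}, in the following form obtained from the comparison of linear and hereditary discrepancy~\cite{LSV}. Call a coordinate \emph{fractional} if it lies in $(-1,1)$.

\begin{theorem}[\cite{Spencer,LSV}]\label{thm:spencer}
Let $a\in[-1,1]^{r\times m}$, and let $x\in[-1,1]^m$ have at most $t$ fractional coordinates, where $1\le t\le r$. Then some $\sigma\in\{-1,1\}^m$ satisfies $\|a(\sigma-x)\|_\infty=O\big(\sqrt{t\ln(er/t)}\big)$.
\end{theorem}

The next proof uses exponential potentials with a quadratic correction, a known method in discrepancy theory~\cite{LRR,BLV}; see also~\cite{Bansal}.

\begin{lemma}\label{lem:sign}
There is an absolute constant $C_1$ such that, for every matrix $a\in[-1,1]^{r\times m}$ with rows $a_\rho$ and every $\eta\in[0,1]$, some $\sigma\in\{-1,1\}^m$ satisfies
\[
|\ip{a_\rho}\sigma|\le\eta\|a_\rho\|_2^2+C_1\kappa(r,\eta)\qquad\text{for all }\rho .
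\]
\end{lemma}

\begin{proof}
Suppose first that $\eta^2r<4$. A vertex of $\{x\in[-1,1]^m:ax=0\}$ has at most $r$ fractional coordinates, so Theorem~\ref{thm:spencer} gives the bound $O(\sqrt r)=O(\kappa(r,\eta))$.

Now let $\eta^2r\ge4$. Discard zero columns and append the negative of each row. For each of the $2r$ rows, define the concave function
\[
\varphi_\rho(x)=\frac\eta9\Big(\ip{a_\rho}x-\eta\sum_ja_{\rho j}^2x_j^2\Big),\qquad\text{and let}\quad\Phi=\sum_\rho e^{\varphi_\rho}.
\]
Let $\mathcal P$ consist of all $x\in[-1,1]^m$ with $\Phi(x)\le2r$ and $e^{\varphi_\rho(x)}\le2\eta^2r$ for all $\rho$. This set is compact and contains $0$. Choose $x\in\mathcal P$ of maximum Euclidean norm, and let $f$ be the number of its fractional coordinates. At most $\eta^{-2}$ rows are \emph{tight}, meaning that $e^{\varphi_\rho(x)}=2\eta^2r$.

Restricted to the fractional coordinates, the Hessian of $\Phi$ at $x$ is $G-E$. Here $G=\sum_\rho e^{\varphi_\rho}\nabla\varphi_\rho\nabla\varphi_\rho^{\top}$ is positive semidefinite, and $E$ is diagonal with $E_{jj}=\frac{2\eta^2}9\sum_\rho e^{\varphi_\rho}a_{\rho j}^2>0$. Since $|\partial_j\varphi_\rho|\le\eta|a_{\rho j}|/3$, we have $G_{jj}\le E_{jj}/2$. Thus $E^{-1/2}GE^{-1/2}$ has trace at most $f/2$, and at least $f/2$ of its eigenvalues are smaller than $1$. So $G-E$ is negative definite on a subspace of dimension at least $f/2$.

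If $f/2>\eta^{-2}+1$, this subspace contains a vector $y\ne0$ orthogonal to $\nabla\Phi(x)$ and to $\nabla\varphi_\rho(x)$ for all tight $\rho$. For small $\theta>0$, both points $x\pm\theta y$ lie in $\mathcal P$: the function $\Phi$ decreases, and no tight $\varphi_\rho$ increases, by concavity. One of these points has larger norm than $x$, which is impossible. Hence $f\le4\eta^{-2}\le r$.

Membership in $\mathcal P$ gives $|\ip{a_\rho}x|\le\eta\|a_\rho\|_2^2+\frac9\eta\ln(2\eta^2r)$. Rounding $x$ by Theorem~\ref{thm:spencer} adds $O\big(\eta^{-1}\sqrt{\ln(e\eta^2r/4)}\big)$. Both additive terms are $O(\kappa(r,\eta))$.
\end{proof}

Repeated halving, as in~\cite{LSV}, extends this to choices among many alternatives.

\begin{lemma}\label{lem:round}
For each $g\in M$, let $X_g\subseteq[0,1]^r$ be finite and let $y_g$ lie in its convex hull. Let $Y=\sum_gy_g$ and $\eps\in[0,1]$. There are $z_g\in X_g$ whose sum $Z$ satisfies
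\[
|Z_\rho-Y_\rho|\le\eps Y_\rho+25C_1\kappa(r,\eps)\qquad\text{for all }\rho .
\]
\end{lemma}

\begin{proof}
There are finitely many selections, so by continuity we may assume that each $y_g$ is the average of a list of $2^T$ members of $X_g$. We halve all lists $T$ times. Let $Y^{(t)}$ be the sum of the averages when the lists have length $2^t$.

At that stage, pair up the members of each list, and form a matrix with a column $z-z'$ for each pair $(z,z')$. Row $\rho$ has squared norm at most $\sum(z_\rho+z'_\rho)=2^tY^{(t)}_\rho$. Apply Lemma~\ref{lem:sign} with $\eta_t=\eps2^{-t/2}/5$, and keep $z$ or $z'$ according to the sign of its column. By \eqref{eq:kappa},
\[
\big|Y_\rho^{(t-1)}-Y_\rho^{(t)}\big|=2^{-t}|\ip{a_\rho}\sigma|\le\eta_tY_\rho^{(t)}+5\cdot2^{-t/2}C_1\kappa(r,\eps).
\]
As $\sum_{t\ge1}2^{-t/2}<5/2$, the additive terms sum to at most $12.5\,C_1\kappa(r,\eps)$. Also $\prod_t(1-\eta_t)\ge1-\eps$ and $\prod_t(1+\eta_t)\le e^{\eps/2}\le1+\eps\le2$. Iterating gives the claim for $Z=Y^{(0)}$.
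\end{proof}

We turn to prices. For weights $\lambda\in\mathbb R^n_{>0}$, a division $x$ of good $g$ is \emph{$\lambda$-optimal} if it maximizes $\sum_i\lambda_iv_i(g,x_i)$ over all divisions. An allocation made of $\lambda$-optimal divisions is PO.

\begin{lemma}\label{lem:prices}
Each good $g$ has a finite set $\mathcal C_g$ of divisions that contains a $\lambda$-optimal division for every $\lambda$. For $x\in\mathcal C_g$ there are prices $p_i=p_i^g(x,\lambda)\ge0$, continuous in $\lambda$, such that whenever $x$ is $\lambda$-optimal,
\begin{equation}\label{eq:prices}
\lambda_iv_i(g,x_i)-p_i\ge\max\{0,\ \lambda_iv_i(g,x_j)-p_j\}\qquad\text{for all }i,j .
\end{equation}
\end{lemma}

\begin{proof}
For each agent, choose one of her intervals of linearity or the point $1$. The divisions whose coordinates lie in the closures of the chosen sets form a polytope. Let $\mathcal C_g$ consist of the vertices of all these polytopes. By monotonicity, a valuation is at least its affine piece on the closure of the corresponding interval. So the weighted welfare of any division is matched or exceeded at a vertex.

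The prices come from longest paths, as do envy-eliminating subsidies~\cite{HS}. Give the arc from $i$ to $j$ the weight $\lambda_i(v_i(g,x_j)-v_i(g,x_i))$. Let $p_j$ be the maximum weight of a simple path ending at $j$, allowing the path with no arcs. This is nonnegative and continuous in $\lambda$. If $x$ is $\lambda$-optimal, no cycle has positive weight, since the pieces could be rotated along it. Hence $p_j\ge p_i+\lambda_i(v_i(g,x_j)-v_i(g,x_i))$. Moreover, closing a longest path to $i$ into a cycle adds weight at least $-\lambda_iv_i(g,x_i)$, so $p_i\le\lambda_iv_i(g,x_i)$.
\end{proof}

Put $\eps'=\eps/2$ and $D=\lceil25C_1\kappa(3n,\eps')\rceil$, so that $D=O(\kappa(n,\eps))$ by \eqref{eq:kappa}. Choose $\lambda^->0$ with $\lambda^-\sum_gv_i(g,1)<1$ for all $i$. Only finitely many allocations $A$ use divisions from the sets $\mathcal C_g$. We can therefore choose $\lambda^+>\lambda^-$ such that, for these allocations, every positive number of the form $v_i(A_j\setminus S)-v_i(A_i)$ exceeds $2/\lambda^+$.

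Given $\lambda$ and distributions $\pi_g$ on $\mathcal C_g$, define
\[
F_i(\tau)=\sum_g\mathbb E_{x\sim\pi_g}\min\{p_i^g(x,\lambda),\tau\},\qquad Q_i=\max_{\tau\ge0}\big(F_i(\tau)-2D\tau\big).
\]
Informally, $Q_i$ is the expected expenditure of agent $i$ when her most expensive pieces, $2D$ of them in expectation, are free.

\begin{lemma}\label{lem:fixed}
There are $\lambda\in[\lambda^-,\lambda^+]^n$ and distributions $\pi_g$ on the $\lambda$-optimal members of $\mathcal C_g$ such that $Q_i\le1$ for all $i$, with equality whenever $\lambda_i<\lambda^+$.
\end{lemma}

\begin{proof}
Prices are bounded on $[\lambda^-,\lambda^+]^n$, so the maximum defining $Q_i$ can be restricted to a fixed compact interval. Thus $Q_i$ is continuous in $(\lambda,\pi)$. Map $(\lambda,\pi)$ to the set of pairs $(\lambda',\pi')$ in which $\lambda_i'$ is the point of $[\lambda^-,\lambda^+]$ nearest to $\lambda_i+1-Q_i$, and each $\pi'_g$ is supported on $\lambda$-optimal members of $\mathcal C_g$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. There, $Q_i<1$ implies $\lambda_i=\lambda^+$. Likewise $Q_i>1$ would imply $\lambda_i=\lambda^-$, and then \eqref{eq:prices} would give $Q_i\le\lambda^-\sum_gv_i(g,1)<1$.
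\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $(\lambda,\pi)$ from Lemma~\ref{lem:fixed}. For each agent $i$ we define three $[0,1]$-valued functions of the price $p$ of her piece. The \emph{mean} of such a function is its expectation under $\pi_g$, summed over all goods.

If $Q_i=1$, let $\tau>0$ attain the maximum defining $Q_i$. The first function is $\min\{p,\tau\}/\tau$, with mean $1/\tau+2D$. If $Q_i<1$, the first function is zero.

The second function $b_i$ marks expensive pieces. If the expected number of goods on which $i$ pays a positive price is at most $3D$, let $b_i$ be the indicator of $p>0$, and let the third function be zero. Otherwise, choose $\tau'>0$ and a function $b_i$ that is $0$ below $\tau'$ and $1$ above $\tau'$, with $b_i(\tau')\in[0,1]$, so that its mean is exactly $3D$. The third function is then
\[
(1-b_i(p))\,p/\tau'=\min\{p,\tau'\}/\tau'-b_i(p).
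\]
Its mean is $F_i(\tau')/\tau'-3D\le1/\tau'-D$, because $Q_i\le1$.

Each division in the support of $\pi_g$ now defines a vector in $[0,1]^{3n}$. Lemma~\ref{lem:round}, applied with $\eps'$, selects one such division for each good. The resulting allocation $A$ is PO. Write $p_i^g$ for the price of the piece of $g$ in $A_i$, and let $P_i=\sum_gp_i^g$. If $Q_i=1$, the first function gives
\begin{equation}\label{eq:low}
P_i\ge\tau\big((1-\eps')(1/\tau+2D)-D\big)\ge1-\eps' .
\end{equation}
For every agent $j$, the other two functions give
\[
\sum_gb_j(p_j^g)\le(1+\eps')3D+D\le6D,\qquad \sum_g\big(1-b_j(p_j^g)\big)p_j^g\le1+\eps' .
\]
Indeed, the last sum is either zero or at most $\tau'\big((1+\eps')(1/\tau'-D)+D\big)$. Let $S_j$ consist of the $6D$ goods with the highest $p_j^g$, or of all goods if there are fewer. Then $\sum_gb_j(p_j^g)p_j^g\le\sum_{g\in S_j}p_j^g$, so $\sum_{g\notin S_j}p_j^g\le1+\eps'$. Summing \eqref{eq:prices} over all goods yields
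\[
\lambda_iv_i(A_j\setminus S_j)\le\big(\lambda_iv_i(A_i)-P_i\big)+1+\eps',
\]
where the bracket is nonnegative. If $\lambda_i<\lambda^+$, multiply by $1-\eps$ and use $(1-\eps)(1+\eps')\le1-\eps'\le P_i$ from \eqref{eq:low}. This gives $(1-\eps)v_i(A_j\setminus S_j)\le v_i(A_i)$. If $\lambda_i=\lambda^+$, then $v_i(A_j\setminus S_j)-v_i(A_i)\le2/\lambda^+$, so this difference is not positive. Hence $A$ is $(1-\eps)$-EF$k$ with $k=6D$.
\end{proof}

\subsection{The Factor One Half}

At the factor $\frac12$ the dependence on $n$ disappears, by the Nash welfare argument of~\cite{CKM,CES}.

\begin{theorem}\label{thm:half}
Every instance with piecewise-linear valuations has a PO and $\frac12$-EF1 allocation.
\end{theorem}

\begin{proof}
Choose $A$ to maximize the number of agents with positive utility and, subject to this, the product of the positive utilities. It exists by compactness and upper semicontinuity, and it is PO. Write $u_i=v_i(A_i)$, and suppose that $v_i(A_j\setminus\{g\})>2u_i$ for all $g$. Let
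\[
a_g=\max\{0,\ v_i(g,A_{j,g})-v_i(g,A_{i,g})\},\qquad b_g=v_j(g,A_{j,g}),\qquad a=\sum_ga_g .
\]
Moving $j$'s piece of $g$ to $i$ gains $i$ at least $a_g$ and costs $j$ exactly $b_g$. By assumption, $a-a_g>u_i$ for all $g$. Among the goods with $a_g>0$, choose one minimizing $b_g/a_g$. By PO, $b_g>0$, so $u_j>0$ and
\[
b_g/u_j\le a_g/a<a_g/(u_i+a_g).
\]
Hence $(u_i+a_g)(u_j-b_g)>u_iu_j$. Moving this piece increases either the number of positive utilities or their product, a contradiction.
\end{proof}

A single good with threshold $1$ shows that $k^*(n,\eps)\ge1$ for all $\eps<1$. Theorem~\ref{thm:main} now follows from Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:half}.

\section{A Small Number of Agents}\label{sec:small}

The instances of Theorem~\ref{thm:lower} have many agents, even for $k=1$. We now find the exact number of agents at which EF1 and PO become incompatible for piecewise-linear valuations.

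\subsection{Two Agents}

\begin{theorem}\label{thm:two}
For two agents with piecewise-linear valuations, an EF1 and PO allocation exists.
\end{theorem}

\begin{proof}
As in~\cite{SHS}, take $\lambda=(t,1)$ and let $t$ decrease through $(0,\infty)$. The optimal members of the sets $\mathcal C_g$ from Lemma~\ref{lem:prices} change at finitely many values of $t$. At each such value, update the goods one at a time. This gives a sequence of allocations, each $\lambda$-optimal for some $\lambda$, in which consecutive members differ on one good. Agent $1$ has her maximum possible utility in the first, and agent $2$ in the last. In none of them do the agents envy each other on a common subset of the goods, since they could swap their pieces of it.

If the last allocation is not EF, there are consecutive allocations $A,A'$ such that agent $1$ has no envy in $A$ but has envy in $A'$. Then agent $2$ has no envy in $A'$. Let $g$ be the good on which they differ. On $M\setminus\{g\}$, some agent has no envy. If it is agent $1$, then $A'$ is EF1. If it is agent $2$, then $A$ is EF1.
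\end{proof}

\subsection{Three Agents}

\begin{theorem}\label{thm:three}
For every $n\ge3$, some $n$-agent instance with piecewise-constant valuations has no EF1 and PO allocation.
\end{theorem}

\begin{proof}
Agents other than $1,2,3$ value nothing. We first define a common reference valuation $w$. A \emph{mixed} good consists of $27$ units, and $w$ values a piece of $z$ units at the largest element of $\{0,1,2,4,12,14,21\}$ not exceeding $z$. Up to order, the only triples from this set with sum $27$, allowing repetition, are
\[
X=(2,21,4)\qquad\text{and}\qquad Y=(12,1,14).
\]
A \emph{large} good has threshold $1$ and $w$-value $20$, and is designated for agents $1$ and $3$. A \emph{batch} consists of $20$ mixed goods and $6$ large goods. Each batch has a type $\xi\in\mathbb R^3$. There are $R$ batches of type $\mathbf 0$, where $R$ is large, and three batches of each of the types $\xi'=(\frac12,-\frac12,0)$ and $\xi''=(0,-\frac12,\frac12)$. Finally, six \emph{small} goods have threshold $1$ and $w$-value $5$. Five are designated for agent $1$ and one for agent $3$.

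Let $\bar v_i$ agree with $w$, except that in a batch of type $\xi$ it adds $\xi_i$ for each mixed piece with $w$-value in $\{1,12,14\}$. The actual valuation $v_i$ subtracts $1/|M|$ from $\bar v_i$ for each mixed piece with $w$-value outside $\{0,X_i,Y_i\}$, and for each whole large or small good not designated for $i$. These valuations are non-decreasing, and no good is worth more than $21$.

Call an allocation \emph{standard} if it divides each mixed good as $X$ or $Y$, and gives each other good to a designated agent. A mixed good yields $\bar v$-welfare $27$ under permutations of $X$ or $Y$, and at most $26.5$ otherwise. So the standard allocations are exactly those of maximum welfare $W^*$, and no allocation has $\bar v$-welfare above $W^*$.

\emph{No standard allocation is EF1.} In each batch, use $X$ and $Y$ ten times each, and give four large goods to agent $1$ and two to agent $3$. This gives everybody $w$-value $220$ per batch. Call the resulting standard allocation $A^0$. The $w$-values in any standard allocation $A$ have the form
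\[
P=220(R+6)(1,1,1)+(25,0,5)+z_1(10,-20,10)+z_2(20,0,-20),\qquad z_1,z_2\in\mathbb Z .
\]
Thus $|P_1-P_3|/2\ge10$ and $|(P_1+P_3)/2-P_2|\ge15$, so $P_j-P_i\ge25$ for some $i,j$. The terms $\xi_i$ contribute equally to all three bundles. Hence $v_i(A_j)-v_i(A_i)\ge24>21$.

\emph{Every EF1 and PO allocation $A$ is standard.} On any bundle, $v_i$ and $\bar v_i$ differ from $w$ by at most $61$. By EF1, the three numbers $\bar v_i(A_i)\in\frac12\mathbb Z$ therefore differ by $O(1)$, independently of $R$. Repeatedly add $\frac12$ to the smallest until their sum is $W^*$. The resulting vector $u'$ is within $O(1)$ of the utility vector $u^0$ of $A^0$, and has the same sum.

Express $u'-u^0$ as a real combination of $(10,-20,10)$ and $(20,0,-20)$, and round the coefficients to the nearest integers $z_1,z_2$. The errors in the first and third coordinates lie in $\frac12\mathbb Z\cap[-15,15]$. Hence
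\[
u'-u^0=z_1(10,-20,10)+z_2(20,0,-20)+a\xi'+b\xi''
\]
with integers $|a|,|b|\le30$ and $z_1,z_2=O(1)$. Starting from $A^0$, change the numbers of $Y$-divisions in types $\xi'$, $\xi''$ and $\mathbf 0$ by $a$, $b$ and $z_1-a-b$, respectively, and change the number of large goods of agent $1$ by $z_2$. For large $R$ this is feasible, and it gives a standard allocation with utilities $u'$. Since $u'_i\ge v_i(A_i)$ for all $i$, Pareto optimality forces equality. So $A$ has welfare $W^*$ and is standard.
\end{proof}

\section{Discussion}

For piecewise-linear valuations that are additive across goods, we have determined how many goods must be disregarded to reconcile Pareto optimality with approximate envy-freeness. The answer is exact for factors up to $\frac12$, and tight up to constants for factors bounded away from $\frac12$ from above. We did not optimize $c_\gamma$, and the behavior when the factor tends to $\frac12$ as $n$ grows remains open.

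Theorem~\ref{thm:upper} rests on a fixed-point theorem, and we do not know whether its guarantee can be attained in polynomial time. Its proof also uses finitely many divisions per good, so arbitrary non-decreasing valuations need a further argument. Finally, the Pareto improvements in our lower bounds are very small. It would be interesting to learn how the trade-off changes when efficiency is also relaxed by a constant factor.

\end{document}
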